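# Pointwise Convergence of Matching Pursuit Shrinkage: The Exact Effect of the Shrinkage Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zeng and Malgouyres proved that Matching Pursuit shrinkage converges in norm, for every dictionary and every shrinkage function $\theta$. We determine the regularity of the datum under which, in $L^2$, it also converges almost everywhere. Regularity is measured by a monotone, slowly growing weight $w$ on the values of Basis Pursuit Denoising. For the selection parameter $\alpha$ and an odd $\theta$ vanishing only at $0$, every datum of regularity $w$ has an almost everywhere convergent expansion, for every dictionary and every admissible choice of atoms, if and only if
$$\Big(1-\alpha+\frac{\theta(t)}t\Big)\log^2\frac1t+\Big(\log\log\frac1t\Big)^2=O(w(t))\qquad(t\to0).$$
Thus exact selection with a sufficiently flat shrinkage function lowers the Menshov–Rademacher weight $\log^2$ to $(\log\log)^2$, however redundant the dictionary. The same criterion gives the sharp pointwise growth of the approximants for arbitrary data. Finally, when $\theta$ vanishes only at $0$, the coordinates built by the algorithm may fail to exist.

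**Index Terms**—Almost everywhere convergence, dictionary, Matching Pursuit, maximal function, shrinkage.

## I. INTRODUCTION

Matching Pursuit (MP) [2] expands a signal over a redundant dictionary, one atom at a time. In the variant of Zeng and Malgouyres [1], each scalar product passes through a shrinkage function $\theta$ before the residue is updated. Their main theorem, which extends that of Jones [3], asserts that the resulting series converges in norm.

Two lines of research bear on this theorem. The first treats general dictionaries in the Hilbert norm. It provides criteria for variable selection parameters [4], [5], and extensions to inexact coefficients [6] and to convex sets [7]. It also provides rates [8]–[10] and stability under noise [11].

The second treats pointwise convergence for orthonormal systems. The exact weight is $\log^2$ for partial sums and $(\log\log)^2$ for Cesàro means [13], [14]. For rapidly decreasing wavelets, hard and soft shrinkage converge almost everywhere (a.e.) without any regularity assumption [12].

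This paper asks what the shrinkage function does to pointwise convergence when the dictionary is arbitrary. With logarithms in base 2, the answer is the *critical weight*
$$w_{\theta,\alpha}(t)=\big(1-\alpha+\beta(t)\big)\log^2\frac1t+\Big(\log\log\frac1t\Big)^2,\qquad \beta(t)=\frac{\max(\theta(t),-\theta(-t))}{t}.\tag{1}$$
Let $w$ be an admissible weight (Definition 1) that dominates $w_{\theta,\alpha}$. For data of regularity $w$, Theorem 2 strengthens the norm convergence of [1] to dominated a.e. convergence. For all data, it bounds the pointwise growth of the approximants. If $\theta$ vanishes only at $0$, Theorem 3 shows that both conclusions fail for every other admissible weight.

The principal case is $\alpha=1$ and $\beta(t)\to0$. The weight is then smaller than the one required by orthogonal series, although the atoms may be arbitrarily correlated. We know of no earlier result of this kind for general dictionaries. The key estimate is an averaged bound on the increments of the residue (Proposition 2).

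Sections II and III contain the background and the definitions. Sections IV and V establish the estimates, and Sections VI and VII prove the two theorems. Section VIII answers a question on coordinates left open in [1]. Three lemmas are proved in the Appendix.

## II. PREPARATION

### A. The MP shrinkage algorithm

Let $\mathcal H$ be a real Hilbert space. A *dictionary* is a family $\mathcal D=(\psi_i)_{i\in I}$ of unit vectors. We write $V$ for its closed span and $\|x\|_{\mathcal D}=\sup_i|\langle x,\psi_i\rangle|$.

A *shrinkage function* is a nondecreasing $\theta:\mathbb R\to\mathbb R$ with $|\theta(t)|\le|t|$. It is a *thresholding function* if it vanishes near $0$. An odd shrinkage function either is a thresholding function or vanishes only at $0$.

Fix $\alpha\in(0,1]$ and $v\in\mathcal H$. A *run* starts from $R_0=v$ and, at step $n$, selects any $\gamma_n$ such that
$$M_n=\langle R_n,\psi_{\gamma_n}\rangle\quad\text{satisfies}\quad|M_n|\ge\alpha D_n,\qquad D_n=\|R_n\|_{\mathcal D}.$$
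It then sets $s_n=\theta(M_n)$ and $R_{n+1}=R_n-s_n\psi_{\gamma_n}$. The approximants are $u_n=v-R_n$. The time needed to reach the precision $t$ is
$$\nu(t)=\inf\{n:D_n\le t\}\in\mathbb N\cup\{\infty\}.$$

**Theorem 1** (Zeng and Malgouyres [1]): For every run, $(u_n)$ converges in norm to some $u$. If $\theta$ is a thresholding function, then $\sum|s_n|<\infty$. If $\theta$ vanishes only at $0$, then $D_n\to0$ and $u=P_Vv$.

Put $m_n=|M_n|$ and $\sigma_n=|s_n|$, and choose $\varphi_n=\pm\psi_{\gamma_n}$ with $\langle R_n,\varphi_n\rangle=m_n$. Then
$$R_{n+1}=R_n-\sigma_n\varphi_n,\qquad 0\le\sigma_n\le m_n\le D_n\le m_n/\alpha,\tag{2}$$
$$\delta_n:=\|R_n\|^2-\|R_{n+1}\|^2=\sigma_n(2m_n-\sigma_n)\ge\sigma_nm_n\ge\alpha\sigma_nD_n.\tag{3}$$
Replacing $v$ by $P_Vv$ changes neither $u_n$ nor $D_n$. We therefore assume $v\in V$ in all proofs.

### B. Two classical results

We denote Lebesgue measure by "meas". The following facts are used only for the counterexamples.

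*Menshov's lemma* [13]. There is $c_0>0$ such that, for each $N\ge2$, some orthonormal $f_1,\dots,f_N\in L^2(0,1)$ satisfy
$$\operatorname{meas}\Big\{\max_{k\le N}|f_1+\dots+f_k|\ge c_0\sqrt N\log N\Big\}\ge c_0 .$$

*Banach's principle* [16]. Let $(S_k)$ be a sequence of bounded linear operators from a Banach space $X$ to $L^2(0,1)$. If $\sup_k|S_kx|<\infty$ a.e. for every $x\in X$, then
$$\sup_{\|x\|\le1}\operatorname{meas}\{\sup_k|S_kx|>y\}\to0\qquad(y\to\infty).$$

## III. WEIGHTS AND REGULARITY

### A. Definitions

**Definition 1:** An *admissible weight* is a nonincreasing $w:(0,\frac12]\to[1,\infty)$ such that $w(t^2)\le Aw(t)$ for some constant $A$ and all $t$.

Cutting $(0,t)$ at the points $t^{2^k}$ gives
$$\int_0^tw\le t\,w(t)\sum_{k\ge0}A^{k+1}2^{1-2^k}=C_A\,t\,w(t).\tag{4}$$

The value of Basis Pursuit Denoising is
$$J(t)=\inf\Big\{\Big\|P_Vv-\sum_ic_i\psi_i\Big\|^2+t\sum_i|c_i|\Big\},$$
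the infimum being over finitely supported $(c_i)$. The function $J$ is concave, continuous and nondecreasing, and it tends to $0$ at $0$.

**Definition 2:** The datum $v$ has *regularity $w$* if $\int_0^{1/2}w\,dJ<\infty$.

Each set $\{w>y\}$ is an interval starting at $0$. Integrating over $y$ shows that $\int w\,dJ$ can only increase when $J$ is replaced by a larger continuous nondecreasing function vanishing at $0$.

### B. Examples

1) For an orthonormal dictionary with $v_i=\langle v,\psi_i\rangle$, we have $J'(t)=\sum_i(|v_i|-t/2)_+$. By (4), regularity $w$ means $\sum_{0<|v_i|\le1/4}v_i^2\,w(|v_i|)<\infty$.

2) The table gives the order of the critical weight in typical cases. Adding $1$ to an entry of the last column gives an admissible weight.

| Selection | $\theta(t)$, extended as an odd function from $t>0$ | Order of $w_{\theta,\alpha}(t)$ |
|---|---|---|
| $\alpha=1$ | $t\min(1,t^p)$, $p>0$ | $(\log\log\frac1t)^2$ |
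| $\alpha=1$ | $t/\log^q(2+1/t)$, $q\ge2$ | $(\log\log\frac1t)^2$ |
| $\alpha=1$ | $t/\log^q(2+1/t)$, $0<q<2$ | $\log^{2-q}\frac1t$ |
| $\alpha=1$ | $bt$, $0<b\le1$ | $\log^2\frac1t$ |
| $\alpha<1$ | any of the above | $\log^2\frac1t$ |

## IV. BOUNDS ON THE RESIDUES, FOR A SHRINKAGE FUNCTION

In this section $\mathcal H$, $\mathcal D$, $\theta$, $\alpha$ and the run are arbitrary.

The first estimate is a quantitative form of the norm convergence in Theorem 1. Its proof applies the identity of Jones [3] on both sides of a well chosen index. An inequality of the same form was obtained by Sakai [15] for quasi-periodic products of projections.

**Proposition 1:** For $a<b$,
$$\|R_a-R_b\|^2\le\frac4\alpha\big(\|R_a\|^2-\|R_b\|^2\big).$$

*Proof:* Let $q$ minimize $D_k$ over $a\le k<b$. For these $k$, (3) gives $\sigma_k|\langle R_q,\varphi_k\rangle|\le\delta_k/\alpha$. With $X=\sum_{a\le k<q}\delta_k$ and $Y=\sum_{q\le k<b}\delta_k$, we get
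$$\|R_a-R_q\|^2=X-2\langle R_q,R_a-R_q\rangle\le(2/\alpha+1)X,$$
$$\|R_q-R_b\|^2=-Y+2\langle R_q,R_q-R_b\rangle\le(2/\alpha-1)Y.$$
The triangle and Cauchy–Schwarz inequalities give the bound $(4/\alpha)(X+Y)$. ∎

The next lemma converts a bound on $D_n$ into a bound in norm. It adapts the method of DeVore and Temlyakov [8]; a related estimate for linear shrinkage is in [11].

**Lemma 1:** For $v\in V$, $t>0$ and all $n$,
$$\|R_n\|^2\le J(t)+\|v\|^2(2D_n/t)^{\alpha/(2+\alpha)}.$$

For a redundant dictionary, $(D_n)$ need not be monotone. The second lemma limits how far it can rise again.

**Lemma 2:** If $v\ne0$ and $a\le n$, then $D_n\le\|v\|\,(2D_a/\|v\|)^{\alpha/(8-\alpha)}$.

Both lemmas are proved in the Appendix.

Proposition 1 does not improve when the steps are small. To see the effect of shrinkage, we average over the starting point of the increment. Fix $a<b$ and put
$$L=\sum_{a\le k<b}\sigma_k,\qquad Q=\sum_{a\le k<b}\sigma_k(\sigma_k+D_k-m_k).\tag{5}$$
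Let $r:[0,L]\to\mathcal H$ parametrize the polygon $R_a,\dots,R_b$ by arc length.

**Proposition 2:** For $0<h<L$,
$$\Omega(h):=\int_0^{L-h}\|r(x+h)-r(x)\|^2dx\le2hQ+h^2D_a .$$

*Proof:* Let $f(x)=\|r(x)\|_{\mathcal D}$ and $g(x)=-\langle r(x),r'(x)\rangle$. At a point $r(x)=R_k-y\varphi_k$ with $0<y<\sigma_k$, we have
$$0\le m_k-y=g(x)\le f(x)\le D_k+y .$$
Hence $\int_0^L(f-g)\le Q$. Since $r'$ is an atom up to sign,
$$\|r(x+h)-r(x)\|^2=2\int_0^h\langle r(x+y)-r(x),r'(x+y)\rangle dy\le2\int_0^h\big(f(x)-g(x+y)\big)dy.\tag{6}$$
The left side is nonnegative, so the case $x=0$ shows that $\int_0^yg\le yD_a$ for all $y\le L$. For $0\le y\le h$ it follows that
$$\int_0^{L-h}\big(f(x)-g(x+y)\big)dx\le\int_0^{L-h}(f-g)+\int_0^yg\le Q+yD_a .$$
Integrating (6) in $x$ gives the result. ∎

## V. BOUND ON THE MAXIMAL FUNCTION, FOR A SHRINKAGE FUNCTION

Now let $\mathcal H=L^2(\mu)$. We combine Proposition 2 with the usual dyadic proof of the Besov embedding $B^{1/2}_{2,1}\subset L^\infty$.

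**Proposition 3:** With the notation (5), for every integer $K\ge0$,
$$\Big\|\max_{a\le n\le b}|R_n-R_a|\Big\|\le K\sqrt{2Q}+3\sqrt{LD_a}+3L\,2^{-K/2}.$$

*Proof:* We may assume $L>0$. Let $F$ be continuous on $[0,L]$ and let $h_p=2^{-p}L$. Denote by $F_p$ the step function of the averages of $F$ on the $2^p$ consecutive intervals of length $h_p$.

The average on an interval differs from the average on either half by one half of the difference between the two half-averages. By Cauchy–Schwarz,
$$\sup|F_p-F_{p-1}|\le\frac12\Big(\frac1{h_p}\int_0^{L-h_p}|F(x+h_p)-F(x)|^2dx\Big)^{1/2}.$$
Since $F_0$ is constant and $F_p\to F$ uniformly, the oscillation of $F$ is at most twice the sum of these bounds over $p\ge1$.

Apply this to $F(x)=r(x)(z)$ at each point $z$ of the measure space. The inequality of Minkowski and the theorem of Fubini give
$$\Big\|\max_{a\le n\le b}|R_n-R_a|\Big\|\le\sum_{p\ge1}\big(\Omega(h_p)/h_p\big)^{1/2}.$$
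For $p\le K$, Proposition 2 bounds the summand by $\sqrt{2Q}+2^{-p/2}\sqrt{LD_a}$. For $p>K$, the trivial estimate $\Omega(h)\le Lh^2$ bounds it by $2^{-p/2}L$. Finally, $\sum_{p\ge1}2^{-p/2}<3$. ∎

## VI. POINTWISE CONVERGENCE, FOR A SHRINKAGE FUNCTION

**Theorem 2:** Let $\theta$ be a shrinkage function, $\alpha\in(0,1]$, and $w$ an admissible weight with $w_{\theta,\alpha}(t)=O(w(t))$ as $t\to0$. For every dictionary in $L^2(\mu)$, every $v\in L^2(\mu)$ and every run, the following hold.

(a) As $t\to0$, $\ \sup_{n\le\nu(t)}|u_n|=o\big(\sqrt{w(t)}\big)$ a.e.

(b) If $v$ has regularity $w$, then $\sup_n|u_n|\in L^2(\mu)$ and $u_n\to u$ a.e.

*Proof:* If $\sum\sigma_n<\infty$, then $\sum\sigma_n|\varphi_n|\in L^2(\mu)$. Since $w(t)\to\infty$, both claims follow.

Assume $\sum\sigma_n=\infty$. No $D_n$ vanishes, and (3) forces $\inf D_n=0$. Thus $\nu(t)$ is finite and tends to infinity as $t\to0$. Below, $C$ may depend on $\theta,\alpha,w$ and $\|v\|$.

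*Step 1: from precision $2^{-i}$ to $2^{-i-1}$.* Put
$$n_i=\nu(2^{-i}),\qquad e_i=\|R_{n_i}\|^2-\|R_{n_{i+1}}\|^2,\qquad Z_i=\max_{n_i\le n\le n_{i+1}}|R_n-R_{n_i}|.$$
We claim that, for large $i$,
$$\|Z_i\|^2\le C\,w(2^{-i})\,e_i.\tag{7}$$
We may assume $n_i<n_{i+1}$. Take $a=n_i$ and $b=n_{i+1}$ in (5). For $a\le k<b$ we have $D_k>2^{-i-1}$, so (3) gives $L\le2^{i+1}e_i/\alpha$. For large $i$, (2) and Lemma 2 give
$$2^{-2i}\le m_k\le2^{-\alpha i/8}.$$
Since $\sigma_k\le\beta(m_k)m_k$, we also have
$$\sigma_k(\sigma_k+D_k-m_k)\le\alpha^{-1}\big(\beta(m_k)+1-\alpha\big)\delta_k .$$
Using $i\le(8/\alpha)\log(1/m_k)$, we obtain
$$i^2Q\le C\sum_{a\le k<b}w_{\theta,\alpha}(m_k)\delta_k\le Cw(2^{-2i})e_i\le Cw(2^{-i})e_i .$$
Proposition 3 with $K=2i$ yields $\|Z_i\|^2\le C(i^2Q+e_i+e_i^2)$. As $e_i\le\|v\|^2$ and $w\ge1$, this proves (7).

*Step 2: from precision $t$ to $t^2$.* For $j\ge0$ put
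$$t_j=2^{-2^j},\qquad N_j=\nu(t_j),\qquad W_j=w(t_j),\qquad G_j=\|R_{N_j}\|^2,$$
$$\Delta_j=R_{N_{j+1}}-R_{N_j},\qquad U_j=\max_{N_j\le n\le N_{j+1}}|R_n-R_{N_j}|.$$
The hypotheses on $w$ give $j^2\le CW_j$ and $W_j\le W_{j+1}\le AW_j$. Pointwise,
$$U_j\le\max_{2^j\le i\le2^{j+1}}|R_{n_i}-R_{N_j}|+\Big(\sum_{2^j\le i<2^{j+1}}Z_i^2\Big)^{1/2}.$$

We treat the first term by the Menshov–Rademacher decomposition. Each interval $[2^j,i)$ is a disjoint union of dyadic intervals, with at most one of each length $1,2,\dots,2^j$. For a fixed length, summing Proposition 1 over the dyadic intervals $[p,q)\subset[2^j,2^{j+1})$ gives
$$\sum\|R_{n_p}-R_{n_q}\|^2\le\tfrac4\alpha(G_j-G_{j+1}).$$
The first term therefore has squared norm at most $(j+1)^2\frac4\alpha(G_j-G_{j+1})$. With (7) and Proposition 1, we obtain for large $j$
$$\|U_j\|^2\le CW_j(G_j-G_{j+1}),\qquad\|\Delta_j\|^2\le C(G_j-G_{j+1}).\tag{8}$$

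*Step 3: proof of (a).* By (8), $\sum U_j^2/W_j$ and $\sum\Delta_j^2$ are finite a.e. For $t_{j+1}<t\le t_j$,
$$\max_{n\le\nu(t)}|u_n|\le\max_{n\le N_0}|u_n|+\sum_{l<j}|\Delta_l|+\max_{l\le j}U_l .$$
Almost everywhere, the right side is $O(\sqrt j)+o(\sqrt{W_j})=o(\sqrt{W_j})$. Since $W_j\le w(t)$, (a) follows.

*Step 4: proof of (b).* Since $D_{N_{j+1}}\le t_j^2$, Lemma 1 gives
$$G_{j+1}\le J(t_j)+Ct_j^{\alpha/(2+\alpha)}.$$
Set $W_{-1}=0$. Every nonincreasing sequence $x_j\to0$ satisfies
$$\sum_jW_j(x_j-x_{j+1})=\sum_j(W_j-W_{j-1})x_j .$$
Using this for $x_j=G_{j+1}$ and for $x_j=J(t_j)$, we get
$$\sum_jW_j(G_{j+1}-G_{j+2})\le\int_0^{1/2}w\,dJ+C\sum_jA^jt_j^{\alpha/(2+\alpha)}<\infty .$$
Hence $\sum W_j(G_j-G_{j+1})<\infty$, and (8) gives $\sum\|U_j\|^2<\infty$. Since $\sum1/W_j<\infty$, Cauchy–Schwarz and (8) also give $\sum\|\Delta_j\|<\infty$.

Thus $\sum|\Delta_j|$ and $\sup_jU_j$ belong to $L^2(\mu)$, and $U_j\to0$ a.e. It follows that $\sup_n|u_n|\in L^2(\mu)$ and that $(u_n)$ converges a.e., necessarily to its norm limit $u$. ∎

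*Remark 1:* If $\alpha=1$ and $\beta(t)=O(\log^{-2}(1/t))$, then for every dictionary and every datum the approximants up to precision $t$ are $o(\log\log(1/t))$ a.e.

*Remark 2:* For a thresholding function, Theorem 1 gives $\sum\sigma_n<\infty$. The conclusion of (b) then holds for all data.

## VII. OPTIMALITY OF THE WEIGHT, FOR A FUNCTION VANISHING ONLY AT ZERO

The counterexamples are assembled from finite-dimensional blocks, which are built in the Appendix.

**Lemma 3:** Suppose that $\theta$ vanishes only at $0$. There are $c_1,t_*>0$ such that, whenever $0<t\le t_*$ and $t\le\varepsilon\le1$, one can find:

- a finite dictionary in a finite-dimensional space, and a datum $v=\sum c_i\psi_i$ with $\|v\|^2\le32\varepsilon$ and $\sum|c_i|\le32\varepsilon/t^2$;
- the first $n^*$ steps of a run, with $D_n>t^2$ for $n<n^*$;
- a linear contraction $T$ from that space into $L^2(0,1)$ such that
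$$\operatorname{meas}\Big\{\max_{n\le n^*}|Tu_n|\ge c_1\sqrt{\varepsilon\,w_{\theta,\alpha}(t)}\Big\}\ge c_1 .$$

**Theorem 3:** Let $\theta$ be a shrinkage function vanishing only at $0$, and let $\alpha\in(0,1]$. Let $w$ be an admissible weight with $\limsup_{t\to0}w_{\theta,\alpha}(t)/w(t)=\infty$. Each of the following occurs for some dictionary in $L^2(0,2)$, some datum and some run.

(a) $\limsup_{t\to0}w(t)^{-1/2}\max_{n\le\nu(t)}|u_n|=\infty$ on a set of positive measure.

(b) The datum has regularity $w$, and $\sup_n|u_n|=\infty$ on a set of positive measure.

*Proof:* Choose small $\xi_j\downarrow0$, $j\ge1$, with $w_{\theta,\alpha}(\xi_j)\ge j^3w(\xi_j)$. Put $\varepsilon_j=j^{-2}$ for (a), and $\varepsilon_j=j^{-2}/w(\xi_j)$ for (b). In both cases
$$1\ge\varepsilon_j\ge\frac1{w_{\theta,\alpha}(\xi_j)}\ge\frac1{3\log^2(1/\xi_j)}\ge\xi_j .$$
Lemma 3, applied to $(\xi_j,\varepsilon_j)$, provides a space $\mathcal H_j$, a dictionary, a datum $v_j$, a finite run and a contraction $T_j$. Continue each run indefinitely by exact selection.

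In $\mathcal H=\bigoplus\mathcal H_j$, take the union of the dictionaries and $v=\sum v_j$. At each step, choose a block whose residue has the largest seminorm $\|\cdot\|_{\mathcal D}$, and perform the next step of that block's run. Such a block exists because $\|v_j\|\to0$. This defines a run in $\mathcal H$.

By Theorem 1, $D_n\to0$. While the prescribed steps of block $j$ are unfinished, $D_n>\xi_j^2$. They are therefore finished by the finite time $\nu(\xi_j^2)$. Extending $T_j$ by zero on the other blocks, we have
$$\operatorname{meas}\Big\{\max_{n\le\nu(\xi_j^2)}|T_ju_n|\ge c_1\sqrt{j^3\varepsilon_jw(\xi_j)}\Big\}\ge c_1.\tag{9}$$

In case (b), represent exactly the finitely many $v_j$ with $\xi_j^2>t$, and approximate the others by $0$. This gives
$$J(t)\le32\sum_j\varepsilon_j\min(1,t/\xi_j^2).$$
By (4) and the observation after Definition 2, $\int w\,dJ\le C\sum\varepsilon_jw(\xi_j^2)<\infty$. So $v$ has regularity $w$.

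Let $X$ be the Banach space of bounded operators $T:\mathcal H\to L^2(0,1)$. In case (a), consider the maps
$$T\mapsto w(\xi_j^2)^{-1/2}\,Tu_n,\qquad j\ge1,\ n\le\nu(\xi_j^2).$$
In case (b), consider the maps $T\mapsto Tu_n$, $n\ge0$. By (9), the supremum of the moduli of either family at $T_j$ is at least $c_1\sqrt{j/A}$ on a set of measure at least $c_1$. Banach's principle then yields $T\in X$ for which this supremum is infinite on a set of positive measure. We may assume $\|T\|\le1$.

Let $E$ be a linear isometry of the separable space $\mathcal H$ into $L^2(1,2)$. Then
$$x\mapsto\big(Tx,\ E(\mathrm{Id}-T^*T)^{1/2}x\big)$$
is a linear isometry of $\mathcal H$ into $L^2(0,1)\oplus L^2(1,2)=L^2(0,2)$. It carries our run to a run with the same $J$ and $\nu$, whose approximants equal $Tu_n$ on $(0,1)$. ∎

**Corollary 1:** Let $\theta$ vanish only at $0$, let $\alpha\in(0,1]$, and let $w$ be admissible. The following are equivalent.

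1) $w_{\theta,\alpha}(t)=O(w(t))$ as $t\to0$.
2) In every space $L^2(\mu)$ and for every dictionary, all runs on data of regularity $w$ converge a.e.
3) In every space $L^2(\mu)$ and for every dictionary, all runs on all data satisfy $\max_{n\le\nu(t)}|u_n|=o(\sqrt{w(t)})$ a.e.

*Remark 3:* Every datum has regularity $w\equiv1$. By Theorem 3, the regularity assumption in Theorem 2(b) cannot be removed for any such $\theta$.

## VIII. DIVERGENCE OF THE COORDINATES, FOR A FUNCTION VANISHING ONLY AT ZERO

Let $\lambda_i(n)=\sum_{k<n,\,\gamma_k=i}s_k$. In [1], the coordinates $\lim_n\lambda_i(n)$ are shown to exist for thresholding functions, and the general case is left open.

**Proposition 4:** For each $\alpha\in(0,1]$ there are a dictionary $(\psi_i)_{i\ge0}$ and a datum such that $\lambda_0(n)\to+\infty$, for every shrinkage function vanishing only at $0$ and every run.

*Proof:* Let $(e_k)_{k\ge0}$ be an orthonormal basis, $q=\alpha/2$ and $p=\sqrt{1-q^2}$. Take
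$$\psi_0=e_0,\qquad\psi_k=pe_k-qe_0\ \ (k\ge1),\qquad v=\sum_{k\ge1}e_k/k .$$
For $k\ge1$, the number $x_k=\langle R_n,e_k\rangle=1/k-p\lambda_k(n)$ changes only when $\gamma_n=k$ and $M_n\ne0$. In that case
$$|M_n-px_k|\le qD_n\le|M_n|/2 .$$
So $x_k$ has the sign of $s_n$, and $|s_n|\le2|x_k|$. The update $x_k\mapsto x_k-ps_n$ therefore does not increase $|x_k|$. Hence $\lambda_k(n)\ge0$ for all $n$.

The dictionary is complete, so $R_n\to0$ by Theorem 1. Thus $\lambda_k(n)\to1/(pk)$, and Fatou's lemma gives $\sum_{k\ge1}\lambda_k(n)\to\infty$. Finally,
$$\lambda_0(n)=q\sum_{k\ge1}\lambda_k(n)-\langle R_n,e_0\rangle\to+\infty .\qquad∎$$

In particular, the convergence in Theorem 1 need not be unconditional.

## IX. CONCLUSION AND DISCUSSION

For odd shrinkage functions and admissible weights, the worst-case pointwise behavior of MP shrinkage is now determined. A thresholding function needs no regularity of the datum. Any other odd function needs exactly the weight (1). Flattening $\theta$ at the origin lowers this weight as far as $(\log\log)^2$, and any fixed $\alpha<1$ cancels the gain.

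The necessity statements concern the class of all dictionaries, and a particular dictionary may behave better, as wavelets do. They also leave out functions that vanish on only one side of the origin, for which we have proved sufficiency alone.

## APPENDIX

### Proof of Lemma 1

Assume $v\ne0$. In the infimum defining $J(t)$, it suffices to consider $h=\sum c_i\psi_i$ with $t\sum|c_i|\le\|v\|^2$. Fix such an $h$ and put
$$X_k=\|R_k\|^2-\|v-h\|^2,\qquad B_k=\|v\|^2/t+\sum_{l<k}\sigma_l,\qquad\kappa=\alpha/2 .$$
From $R_k=(v-h)+(h-u_k)$ we get $\|R_k\|^2\le\|R_k\|\,\|v-h\|+D_kB_k$. Hence $X_k\le2D_kB_k$.

Suppose $X_n>0$, so that $X_k>0$ for $k\le n$. By (3) and concavity,
$$X_{k+1}\le X_k(1-\kappa\sigma_k/B_k),\qquad B_{k+1}^\kappa\le B_k^\kappa(1+\kappa\sigma_k/B_k).$$
Thus $X_kB_k^\kappa$ is nonincreasing for $k\le n$, and
$$X_n^{1+\kappa}\le(2D_n)^\kappa X_nB_n^\kappa\le(2D_n)^\kappa X_0B_0^\kappa\le\|v\|^{2+2\kappa}(2D_n/t)^\kappa .$$
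So $X_n\le\|v\|^2(2D_n/t)^{\alpha/(2+\alpha)}$, which is also true when $X_n\le0$. Take the infimum over $h$. ∎

### Proof of Lemma 2

We use only the homogeneous relations (2) and (3), so we may assume $\|v\|=1$. Replacing $n$ by an index that maximizes $D_k$ on $[a,n]$, we may assume $D_k\le D_n$ there. We may also assume $D_n>0$. For $a\le k\le n$ put
$$X_k=D_n^2+\sum_{k\le l<n}\delta_l\le1,\qquad B_k=D_n+\sum_{k\le l<n}\sigma_l,\qquad\kappa=\alpha/4 .$$
We have
$$(D_n-D_k)^2\le\|R_k-R_n\|^2=2\langle R_k,R_k-R_n\rangle-\sum_{k\le l<n}\delta_l\le\sum_{k\le l<n}(2D_k\sigma_l-\delta_l).$$
Hence $X_k\le2D_kB_k$.

For $k<n$, the ratio $x=\sigma_k/B_k$ is at most $1/2$, because $\sigma_k\le D_n$. By (3) and the inequality $1-x\ge e^{-2x}$,
$$X_{k+1}\le X_k(1-2\kappa x)\le X_k(1-x)^\kappa=X_k(B_{k+1}/B_k)^\kappa .$$
Therefore
$$D_n^{2-\kappa}=X_nB_n^{-\kappa}\le X_a^{1-\kappa}(X_a/B_a)^\kappa\le(2D_a)^\kappa ,$$
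and $\kappa/(2-\kappa)=\alpha/(8-\alpha)$. ∎

### Proof of Lemma 3

Throughout, $t$ is small. We construct times $0=p_0<\dots<p_N=n^*$, with $N\ge2$, and a number $\rho>0$. The increments $d_k=u_{p_k}-u_{p_{k-1}}$ will satisfy, for some constant $c>0$,
$$\Big\|\sum_kb_kd_k\Big\|\ge\rho\,\|b\|_2\quad(b\in\mathbb R^N),\qquad N\rho^2\log^2N\ge c\,\varepsilon\,w_{\theta,\alpha}(t).\tag{10}$$
This suffices. Set $Td_k=\rho f_k$, with $(f_k)$ from Menshov's lemma, and let $T$ vanish on the orthogonal complement of the $d_k$. Then $T$ is a contraction and $Tu_{p_k}=\rho(f_1+\dots+f_k)$.

*Case 1: $(\log\log\frac1t)^2\ge\frac12w_{\theta,\alpha}(t)$.* Let $N=\lfloor\frac13\log\frac1t\rfloor$ and $\tau_k=8^{1-k}t$, so that $\tau_{N+1}\ge t^2$.

Take an orthonormal dictionary made of $N$ groups, where group $k$ has $\lceil\varepsilon/(N\tau_k^2)\rceil$ atoms. Let $v_k$ be $\tau_k$ times the sum of these atoms, and let $v=\sum v_k$. Since $\varepsilon/(N\tau_k^2)\ge1$,
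$$\varepsilon/N\le\|v_k\|^2\le2\varepsilon/N .$$
So $\|v\|^2\le2\varepsilon$ and $\sum|c_i|\le2\varepsilon/t^2$.

Use exact selection, and let $p_k=\nu(\tau_{k+1})$, which is finite by Theorem 1. Then $D_n>t^2$ for $n<p_N$. At time $p_k$ the groups $l>k$ are untouched. Hence
$$R_{p_k}=y_k+\sum_{l>k}v_l,\qquad d_k=v_k+y_{k-1}-y_k,$$
where $y_0=0$ and $y_k$ is supported on the first $k$ groups, with coordinates in $[0,\tau_{k+1}]$.

The component of $y_k$ in group $l\le k$ has norm at most $8^{l-k-1}\sqrt{2\varepsilon/N}$. By Young's convolution inequality, both $\|\sum b_ky_k\|$ and $\|\sum b_ky_{k-1}\|$ are at most $\frac17\sqrt{2\varepsilon/N}\,\|b\|_2$. The $v_k$ are orthogonal and $2\sqrt2/7<1/2$, so the first part of (10) holds with $\rho=\frac12\sqrt{\varepsilon/N}$. The second holds because $\log N\ge\frac12\log\log\frac1t$.

*Case 2: $(1-\alpha+\beta(t))\log^2\frac1t\ge\frac12w_{\theta,\alpha}(t)$.* We may assume $\theta(t)=\beta(t)t$. Otherwise we carry out the construction for $x\mapsto-\theta(-x)$ and change the sign of $v$. Put
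$$\eta=\max(\beta(t),1-\alpha),\qquad N=\lceil\varepsilon/t^2\rceil\ge1/t,\qquad g=\frac1{4N}.$$
Take $P>4N/\eta+1$ unit vectors $\psi_1,\dots,\psi_P$ whose mutual scalar products all equal $g$, and let
$$v=\frac{2t}{1+(P-1)g}\sum_i\psi_i .$$
Then $\langle v,\psi_i\rangle=2t$ for all $i$. Moreover $\sum|c_i|\le2t/g\le16\varepsilon/t$, and $\|v\|^2=2t\sum c_i\le32\varepsilon$. If $u_n=\sum a_i\psi_i$, then
$$\langle R_n,\psi_i\rangle=f-(1-g)a_i,\qquad f=2t-g\sum_la_l .$$

Select $\psi_1$ until $a_1\ge\eta t$, then $\psi_2$ until $a_2\ge\eta t$, and so on. We check by induction that, as long as $\sum a_l\le4Nt$, the next step is allowed and keeps every $a_i$ in $[0,2t]$.

- We have $f\ge t$, so all the scalar products lie in $[f-2t,f]\subset[-f,f]$.
- The current atom has $a_i\le(1-\alpha)t$. This is clear if $\eta=1-\alpha$. If $\eta=\beta(t)$, the first step on an atom already gives it $\theta(f)\ge\eta t$, so the current atom has $a_i=0$.
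- Consequently $M_n\ge f-(1-\alpha)t\ge\alpha f\ge\alpha D_n$, and the step is allowed.
- The new coefficient is at most $a_i+M_n=f+ga_i\le2t$.

Each step has size at least $\theta(\alpha t)>0$, and $D_n\ge\alpha t>t^2$. So each atom is finished after finitely many steps, with a coefficient in $[\eta t,2t]$.

Collect consecutive finished atoms into batches, closing a batch as soon as its coefficients sum to at least $2t$. The sum within a batch stays below $4t$. Hence $N$ batches are completed while $\sum a_l<4Nt$, using fewer than $P$ atoms.

Let $p_k$ be the time at which batch $k$ closes. Each batch satisfies $\sum a_i^2\ge\eta t\cdot2t$. The Gram matrix of the dictionary dominates $(1-g)\mathrm{Id}\ge\frac12\mathrm{Id}$. So the first part of (10) holds with $\rho^2=\eta t^2$. Finally,
$$N\rho^2\log^2N\ge\varepsilon\eta\log^2\tfrac1t\ge\tfrac14\,\varepsilon\,w_{\theta,\alpha}(t).\qquad∎$$

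## REFERENCES

[1] T. Zeng and F. Malgouyres, "Matching pursuit shrinkage in Hilbert space," manuscript; journal version in *Signal Processing*, vol. 91, pp. 2754–2766, 2011.

[2] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, pp. 3397–3415, 1993.

[3] L. K. Jones, "On a conjecture of Huber concerning the convergence of projection pursuit regression," *Ann. Statist.*, vol. 15, pp. 880–882, 1987.

[4] V. N. Temlyakov, "A criterion for convergence of weak greedy algorithms," *Adv. Comput. Math.*, vol. 17, pp. 269–280, 2002.

[5] M. Novikov, "A closed-form convergence criterion for the weak greedy algorithm," arXiv:2606.14467.

[6] R. Gribonval and M. Nielsen, "Approximate weak greedy algorithms," *Adv. Comput. Math.*, vol. 14, pp. 361–378, 2001.

[7] P. A. Borodin and E. Kopecká, "Convergence of remote projections onto convex sets," arXiv:2312.17574.

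[8] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, pp. 173–187, 1996.

[9] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679.

[10] A. S. Spivak and V. N. Temlyakov, "On weak greedy algorithms," arXiv:2604.26064.

[11] V. N. Temlyakov, "On stability of Weak Greedy Algorithm in the presence of noise," arXiv:2512.20750.

[12] T. Tao, "On the almost everywhere convergence of wavelet summation methods," *Appl. Comput. Harmon. Anal.*, vol. 3, pp. 384–387, 1996.

[13] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. Amer. Math. Soc., 1989.

[14] G. Alexits, *Convergence Problems of Orthogonal Series*. Pergamon, 1961.

[15] M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Appl. Anal.*, vol. 59, pp. 109–120, 1995.

[16] A. M. Garsia, *Topics in Almost Everywhere Convergence*. Markham, 1970.
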